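# BLACKWELL'S APPROACHABILITY THEOREM BY FOURTH MOMENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell's theorem [2] concerns a finite game, played repeatedly, whose payoffs are bounded random vectors. It gives a geometric condition under which one player can drive the average payoff to a closed set $S$, with probability 1 and uniformly over the opponent's strategies. For convex $S$ it decides exactly when this can be done. In this paper we prove both assertions (Theorems 1 and 3 of [2]), with Blackwell's own strategy, using nothing from probability beyond conditioning and the inequalities of Schwarz and Markov.

Let $X$ be a compact convex set in Euclidean $N$-space, and let $M=\|m(i,j)\|$ be an $r\times s$ matrix of probability distributions on $X$, with means $\bar m(i,j)$. Write $P$ and $Q$ for the sets of probability vectors on the rows and on the columns, and put

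$$\bar m(p,q)=\sum_{i,j}p_iq_j\,\bar m(i,j),\qquad R(p)=\{\bar m(p,q):q\in Q\},\qquad T(q)=\{\bar m(p,q):p\in P\}.$$

Strategies $f$ and $g$ for Players I and II are sequences of Borel maps $f_n:X^n\to P$ and $g_n:X^n\to Q$, $n\ge0$. Given the payoffs $x_1,\dots,x_n$, the next payoff has distribution $\sum p_iq_j\,m(i,j)$, where $p=f_n(x_1,\dots,x_n)$ and $q=g_n(x_1,\dots,x_n)$.

Throughout, $S$ is a nonempty closed set, and $\delta_n$ is the distance from $\bar x_n=(x_1+\dots+x_n)/n$ to $S$. Following [2], call $S$ *approachable with* $f$ if, for each $\epsilon>0$,

$$\sup_g\ \operatorname{Prob}\{\delta_n\ge\epsilon\text{ for some }n>n_0\}\to0\qquad(n_0\to\infty).$$

Call it *excludable with* $g$ if, for some $d>0$,

$$\sup_f\ \operatorname{Prob}\{\delta_n<d\text{ for some }n>n_0\}\to0\qquad(n_0\to\infty).$$

Playing the two strategies against each other shows that $S$ cannot have both properties.

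Blackwell obtains a recurrence for $\delta_n^2$ and then controls the excursions of this sequence by a special strong law. The simplest proof I know in the literature is that of Mertens, Sorin and Zamir [6], as presented by Perchet [7, Theorem 1.1 and Corollary 1.1]. It derives the recurrence and solves it to get $E\delta_n^2=O(1/n)$. Since this bound is not summable, a second argument follows: the tail of a series is added to $\delta_n^2$, the sum is shown to be a supermartingale, and the maximal inequality is applied. The proofs by online optimization [1], [9] treat convex sets and expected payoffs, and need a further limit theorem to reach the actual payoffs.

Our observation is that the second argument can be dropped. The recurrence for the fourth power of $n\delta_n$ takes one line to derive and one to solve, and gives $E\delta_n^4=O(1/n^2)$. The probabilities of the bad events can then just be added. No auxiliary process, stopping time, maximal inequality or limit theorem is needed.

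The strategy and the comparison with the previous nearest point are Blackwell's. The use of fourth moments goes back to Cantelli's proof of the strong law of large numbers [4]. What I have not seen elsewhere is their direct application to the distance from $S$. The proof in [6] also extends to unbounded payoffs with finite variance. These lie outside Blackwell's theorem and are not treated here.

The sufficient condition is proved in § 2. The convex case is deduced in § 3, without assuming the minimax theorem. The last two sections, on which nothing earlier depends, give a sharper rate and an example.

**2. The sufficient condition.** Let $u$ be a fixed vector and $v$ a random vector with $|v|\le1$ and $E(u,v)\le0$, where $(u,v)$ is the inner product. Then

$$E|u+v|^4\le E\big[|u|^2+1+2(u,v)\big]^2\le(|u|^2+1)^2+4|u|^2\le(|u|^2+3)^2. \tag{1}$$

The middle step holds because the cross term $4(|u|^2+1)(u,v)$ has nonpositive mean and $(u,v)^2\le|u|^2$.

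Fix $c>0$ such that $|x-y|\le c$ whenever $x\in X$ and $y$ is a point of $S$ nearest to some point of $X$. Such a $c$ exists because $X$ is bounded.

**Theorem 1.** *Let $S$ be a nonempty closed set. Suppose that for each $x\in X\setminus S$ there are a point $y$ of $S$ nearest to $x$ and a vector $p(x)\in P$ such that*

$$(x-y,\,z-y)\le0\qquad\text{for all }z\in R(p(x)). \tag{2}$$

*Let $f$ be any strategy with $f_n=p(\bar x_n)$ whenever $n\ge1$ and $\bar x_n\notin S$. Then $S$ is approachable with $f$. Indeed, for all $g$, $\epsilon>0$ and $n_0\ge1$,*

$$\operatorname{Prob}\{\delta_n\ge\epsilon\text{ for some }n>n_0\}\le\frac{9c^4}{\epsilon^4n_0}. \tag{3}$$

*Proof.* Choose the unit of length so that $c=1$, and put $D_n=n\delta_n$, $D_0=0$. Fix $x_1,\dots,x_n$. If $\bar x_n\notin S$, let $y$ be the nearest point supplied by the hypothesis. If $\bar x_n\in S$, let $y=\bar x_n$. For $n=0$, let $y$ be a point of $S$ nearest to any one point of $X$. Put

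$$u=\sum_{k=1}^n(x_k-y),\qquad v=x_{n+1}-y.$$

Then

$$|u|=D_n,\qquad |v|\le1,\qquad D_{n+1}\le|u+v|,\qquad E\big((u,v)\mid x_1,\dots,x_n\big)\le0. \tag{4}$$

The third relation holds because $u+v=(n+1)(\bar x_{n+1}-y)$ and $y\in S$. The fourth is trivial if $u=0$. Otherwise it follows from (2), since the conditional mean of $x_{n+1}$ lies in $R(p(\bar x_n))$.

Applying (1) and averaging over $x_1,\dots,x_n$, we get

$$E D_{n+1}^4\le E(D_n^2+3)^2.$$

If $ED_n^4\le9n^2$, then $ED_n^2\le3n$ by Schwarz's inequality, and so $ED_{n+1}^4\le9n^2+18n+9=9(n+1)^2$. By induction from $D_0=0$, we have $E\delta_n^4\le9/n^2$ for all $n\ge1$. Markov's inequality now gives

$$\sum_{n>n_0}\operatorname{Prob}\{\delta_n\ge\epsilon\}\le\sum_{n>n_0}\frac9{\epsilon^4n^2}\le\frac9{\epsilon^4n_0},$$

which proves (3). ∎

*Remark.* The choice $p(x)$ can always be made Borel, a point left tacit in [2]. The pairs $(x,p)\in X\times P$ that satisfy (2) for some nearest point $y$ form a compact set $K$. Take a continuous map $\gamma$ of $[0,1]$ onto $P$, and let $t(x)$ be the least $t$ with $(x,\gamma(t))\in K$. Each set $\{x:t(x)\le a\}$ is compact, so $p(x)=\gamma(t(x))$ is Borel. No measurable choice of $y$ is needed, since $y$ was used only with the past held fixed.

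**3. Convex sets.** If $C$ is closed and convex and $y$ is its point nearest to $x$, then

$$(x-y,\,z-y)\le0\qquad\text{for all }z\in C, \tag{5}$$

because $|x-y-t(z-y)|^2$, $0\le t\le1$, is least at $t=0$.

The reduction to Theorem 1 below follows [2], except that a short minimization replaces the appeal to the minimax theorem. The function minimized, a sum of squares of positive parts, is borrowed from Brown and von Neumann [3].

**Theorem 2.** *Let $S$ be nonempty, closed and convex. If $S$ meets $T(q)$ for every $q\in Q$, it is approachable. If $S$ misses $T(q_0)$, it is excludable with the constant strategy $g_n=q_0$, and hence is not approachable.*

*Proof.* Assume that $S$ meets every $T(q)$. Given $x\in X\setminus S$, let $y$ be the nearest point of $S$, and let $b(p)$ be the vector with coordinates

$$b_j(p)=\Big(x-y,\ \sum_ip_i\,\bar m(i,j)-y\Big),\qquad1\le j\le s.$$

Choose $p\in P$ to minimize the continuously differentiable function $|b(p)^+|^2$, where $+$ denotes the coordinatewise positive part, and put $w=b(p)^+$.

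Suppose $w\ne0$. Then $w$ is a positive multiple of some $q\in Q$. There is a $p'$ with $\bar m(p',q)\in S$, and (5) gives $(w,b(p'))\le0$. The derivative of $|b^+|^2$ at $p$ in the direction $p'-p$ is therefore

$$2\big(w,\,b(p')-b(p)\big)\le-2|w|^2<0,$$

contrary to the choice of $p$. So $w=0$, which is condition (2), and Theorem 1 applies.

Now assume that $S$ misses the compact convex set $T(q_0)$, and let $2d>0$ be the distance between them. With the players interchanged, (5) for $C=T(q_0)$ is condition (2) for the target $T(q_0)$ and the constant choice $q_0$. By Theorem 1, when II always plays $q_0$, the probability that $\bar x_n$ is within $d$ of $T(q_0)$ for all $n>n_0$ tends to 1, uniformly in $f$. On this event $\delta_n\ge d$ for all $n>n_0$. ∎

**4. The rate of approach.** Approachability asks for no particular dependence on $\epsilon$. The supermartingale proof gives the bound $2c^2/(\epsilon^2n_0)$, which is better in this respect than (3). If the maximal inequality is allowed, however, the relations (4) give a bound smaller than either. We use that inequality in the following form [10]: a nonnegative supermartingale starting at 1 ever reaches a level $a>0$ with probability at most $1/a$.

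The argument combines Hoeffding's use of convexity [5] with Pinelis's use of the hyperbolic cosine for vector martingales [8]. An exponential bound for convex $S$ is stated in [7, Corollary 1.5]; here $S$ need not be convex.

**Theorem 3.** *For $S$ and $f$ as in Theorem 1, and all $g$, $\epsilon>0$ and $n_0\ge1$,*

$$\operatorname{Prob}\{\delta_n\ge\epsilon\text{ for some }n\ge n_0\}\le2\exp\Big(-\frac{n_0\epsilon^2}{2c^2}\Big).$$

*Proof.* Take $c=1$ and fix $x_1,\dots,x_n$. In (4) write $(u,v)=\theta D_n$, with $\theta=0$ if $u=0$. Then $|\theta|\le1$, the conditional mean of $\theta$ is nonpositive, and

$$D_{n+1}^2\le D_n^2+2\theta D_n+1=\frac{1+\theta}2(D_n+1)^2+\frac{1-\theta}2(D_n-1)^2.$$

The function $\cosh(\epsilon\sqrt t)$ is increasing and convex for $t\ge0$, since its power series has positive coefficients. Applying it and using the addition formula, we obtain

$$\cosh(\epsilon D_{n+1})\le\cosh(\epsilon D_n)\cosh\epsilon+\theta\sinh(\epsilon D_n)\sinh\epsilon.$$

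As $\cosh\epsilon\le e^{\epsilon^2/2}$, the sequence $W_n=e^{-n\epsilon^2/2}\cosh(\epsilon D_n)$ is a nonnegative supermartingale with $W_0=1$. If $n\ge n_0$ and $\delta_n\ge\epsilon$, then $W_n\ge\frac12e^{n_0\epsilon^2/2}$. The maximal inequality gives the result. ∎

**5. An example.** Take $r=s=N=1$, $X=[-1,1]$ and $S=\{0\}$, and let the payoff be $\pm1$ with equal probabilities. Condition (2) holds, we may take $c=1$, and

$$E\delta_n^2=\frac1n,\qquad E\delta_n^4=\frac3{n^2}-\frac2{n^3}.$$

Thus no improvement of the second-moment estimate could make it summable, while the estimate $E\delta_n^4\le9/n^2$ of § 2 has the correct order. In this case the proof of Theorem 1 reduces to the classical fourth-moment proof of the strong law for a fair coin.
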